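\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\proj}{proj}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{CAST-PCA: A Convex and Exact Surrogate of Optimal Dimension for Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leading $K$ principal components of $d$-dimensional data are described by about $dK$ numbers, yet the known convex formulations of Principal Component Analysis (PCA) optimize over a $d\times d$ matrix. This paper determines how much of that overhead is forced by convexity. We consider every loss that is convex for each sample and whose population minimizers can be decoded into the principal subspace. If $K\le d/2$ and the covariance eigenvalues satisfy $\lambda_K\ge\kappa\lambda_{K+1}$, we prove that the smallest possible number of variables, called the convex elicitation complexity, is $\Theta(dK+d^2/\kappa)$ for every $\kappa>1$. Hence the semidefinite relaxation has optimal size under any constant spectral ratio, and size $O(dK)$ is attainable exactly when $\kappa=\Omega(d/K)$. The lower bound assumes no smoothness and also holds for randomized losses and under an arbitrarily accurate warm start. The upper bound is attained by a new loss, termed \textit{CAST-PCA (Convex And exact Surrogate via Tracking)}, which also recovers the individual eigenvectors and eigenvalues.
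\end{abstract}

\section{Introduction}
Much of machine learning consists of choosing a loss function and minimizing its average over the data. Losses that are convex for each sample are especially useful. They remain convex when the data are subsampled, reweighted, divided among machines or presented by an adversary, so the standard guarantees of stochastic, distributed and online optimization apply to them. When the natural loss of a task is not convex, it is common to minimize a convex \textit{surrogate} in other variables and decode its minimizer. The number of these variables is a basic cost of doing so.

Principal Component Analysis (PCA) is a prominent example. Its natural loss, the reconstruction error, has $K(d-K)$ degrees of freedom and is not convex. Its standard convex surrogate replaces the subspace by a symmetric $d\times d$ matrix~\cite{overton,warmuth,arora}. This quadratic size is a usual reason for turning to non-convex methods. The reasoning rests on one particular relaxation, however, and it leaves open whether some other convex loss, with a nonlinear decoder, could be much smaller. The question is most relevant in the presence of an eigengap, since that is when PCA is well posed and since margin conditions can shrink surrogates drastically in other problems~\cite{agarwal}.

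We answer this question up to absolute constants, using one ingredient of the FAST-PCA algorithm of Gang and Bajwa~\cite{fastpca}. To solve PCA over a network without a $d\times d$ relaxation, they use Krasulina's pseudo-gradient, which is nonlinear in the estimate but \textit{linear in the data}. Local pseudo-gradients therefore add up to the global one. An auxiliary \textit{tracker} can then replace each local quantity by its average without moving the solution. Our loss has auxiliary variables that resemble such trackers, with a single sample playing the role of a node. They let us cancel the negative curvature of each sample's loss with no bias, which gives the upper bound. Linearity lets us follow an arbitrary surrogate to distributions on which it was never required to work, which gives the lower bound.

\subsection{Relation to Prior Work}
The convex description of the sum of the largest eigenvalues~\cite{overton} underlies the online PCA method of Warmuth and Kuzmin~\cite{warmuth} and the stochastic method of Arora, Cotter and Srebro~\cite{arora}. Both formulations have $\Theta(d^2)$ variables. Garber and Hazan~\cite{garber} approximate the top eigenvector through a sequence of $d$-dimensional convex problems, but these problems depend on the data through earlier solutions and their per-sample terms are not convex. Among non-convex methods, Krasulina's rule~\cite{krasulina} was extended to subspaces by Tang~\cite{tang} and combined with gradient tracking~\cite{next,quli} in~\cite{fastpca}. We borrow the use of Krasulina's pseudo-gradient from~\cite{fastpca} and use none of its convergence results.

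The number of variables needed to compute a statistic by risk minimization was introduced as elicitation complexity in~\cite{lambert}. Frongillo and Kash~\cite{fk} developed its theory and singled out general convex losses as an open direction. For continuous real-valued statistics on finitely many outcomes, convexity is essentially free~\cite{ff}. Recent work separates other notions of complexity for central moments~\cite{jia}. The closest works to ours are those of Ramaswamy and Agarwal~\cite{ra} and of Finocchiaro, Frongillo and Waggoner~\cite{ffw}. They show that a convex surrogate with $m$ variables forces the level sets of the statistic to contain \textit{flats}, that is, sets cut out by $m$ linear equations. Near a distribution with an eigengap, the level sets of PCA are themselves cut out by $K(d-K)$ equations, so this criterion gives only $m\ge K(d-K)$ there. We know of no earlier result that narrows the range between $K(d-K)$ and $d(d+1)/2$ under an eigengap. Lower bounds for linear sketches~\cite{liwoodruff} do not apply, because the optimality conditions of a convex loss adapt to the solution and need not be quadratic in the sample.

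Several other ingredients of our proofs have known origins. Algorithm~\ref{alg:sweep} is a smoothed variant of Frequent Directions~\cite{liberty}, and Lemma~\ref{lem:generic} is Whitney's general position argument. The volume estimate behind Lemma~\ref{lem:cross} is of the kind used for displacement interpolation~\cite{mccann} and for the faces of convex functions~\cite{caravenna}. We combine it with the non-crossing rule of von Neumann and Wigner~\cite{vnw}. Lemma~\ref{lem:dom} uses a volume argument familiar from coverings of convex bodies~\cite{rogers}.

\subsection{Our Contributions}
This paper provides 1) a convex loss, CAST-PCA, with $O(dK+d^2/\kappa)$ variables whose minimizers yield the best rank-$K$ approximation of the covariance matrix exactly, 2) a matching lower bound for all convex losses and all decoders, and 3) a lower bound technique that goes beyond the criterion of flats. The technique shows that, for almost every distribution on which a surrogate is correct, the order of the eigenvalues persists along the entire flat through that distribution.

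The results concern the number of variables needed for exact consistency, which is the quantity studied in~\cite{ra,fk,ffw}. The lower bound does not cover surrogates that are allowed a fixed positive error. Our construction uses very large weights, and we do not claim that it is well conditioned or cheap to evaluate.

\subsection{Notation and Organization}
We write $\Sym$ for the symmetric $d\times d$ matrices, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Orthogonal projection onto a subspace $\cS$ is $\proj_{\cS}$, and $\Pi^\perp=I-\Pi$ for a projector $\Pi$. Scalar functions act on symmetric matrices through their eigenvalues. Lebesgue measure is written $|\cdot|$.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:loss} constructs the surrogate. Section~\ref{sec:analysis} proves its correctness and its optimality, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendices.

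\section{Problem Description}\label{sec:problem}
Let $1\le K<d$ and let $P$ be a distribution on the closed unit ball of $\R^d$. Its (uncentered) covariance $C=\E_P[yy^T]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $Q\in\R^{d\times K}$ hold the leading orthonormal eigenvectors, let $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$, and put $C_K=Q\Sigma Q^T$. For $\kappa>1$ and $\tau>0$, define
\[
\cP(\kappa,\tau)=\{P:\ \lambda_K\ge\kappa\lambda_{K+1},\ \lambda_K\ge\tau\}.
\]
The parameter $\tau$ only makes the set of covariances compact, and it does not appear in our bounds.

A \textit{convex surrogate of dimension $m$} consists of a closed convex set $\cR\subseteq\R^m$, a real-valued loss $L(r;y)$ that is convex in $r\in\R^m$ for every $y$, and an arbitrary map $\psi$, called the link, from $\cR$ to $K$-dimensional subspaces. It is \textit{correct at $P$} if the risk $\E_PL(r;y)$ attains its minimum over $\cR$ and
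\[
\psi(r)=\ran Q\qquad\text{for every minimizer } r.
\]
Let $m^*(d,K,\kappa,\tau)$ be the least dimension of a convex surrogate that is correct on all of $\cP(\kappa,\tau)$. With $\cR=\R^m$, this is the convex elicitation complexity of~\cite{ffw}. We allow constraints so that the lower bound includes semidefinite relaxations. Our construction does not use them.

For $X\in\R^{d\times K}$ of rank $K$, the block form of Krasulina's pseudo-gradient is
\begin{equation}\label{eq:h}
h(X;C)=CX-X(X^TX)^{-1}X^TCX .
\end{equation}
It is linear in $C$ and vanishes exactly when $\ran X$ is an invariant subspace of $C$. Thus $K(d-K)$ linear equations certify invariance. They do not certify that the invariant subspace is the \textit{leading} one. The term $d^2/\kappa$ will turn out to be the cost of this second certificate.

\section{Proposed Surrogate: CAST-PCA}\label{sec:loss}
For $\kappa<40$ we use the loss $\|U-yy^T\|_F^2$ with $U\in\Sym$, whose risk is minimized at $U=C$. From now on let $\kappa\ge40$ and
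\[
k=\min\{\lfloor\kappa/40\rfloor,\lfloor d/K\rfloor\}.
\]
Split the coordinates as evenly as possible into $k$ blocks, so that each has size between $K$ and $2d/k$. Let $E_1,\dots,E_k$ be the corresponding coordinate subspaces, with projectors $J_1,\dots,J_k$, and let $\bd(M)=\sum_tJ_tMJ_t$ be the block-diagonal part of $M$. The Cauchy--Schwarz inequality gives the pinching inequality
\begin{equation}\label{eq:pinch}
\eta\eta^T\preceq k\bd(\eta\eta^T)\qquad\text{for all }\eta\in\R^d.
\end{equation}
The surrogate has two parts. The first finds a rough estimate $\Pi$ of the principal projector, and the second turns it into the exact answer.

\textbf{\textit{The rough estimate:}} Put $\epsilon_0=\tau/\kappa$. Fix a smooth function $\zeta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\epsilon_0,\infty)$. By the Weierstrass theorem, fix also a polynomial $\pi$ on $\Sym$ with
\[
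\lambda_{K+1}(b)\le\pi(b)\le\lambda_{K+1}(b)+\epsilon_0\qquad\text{whenever }\|b\|\le1 .
\]
Algorithm~\ref{alg:sweep} visits the blocks in turn and retains at most $K$ directions after each one.

\begin{algorithm}[ht]
\caption{Smooth sweep}\label{alg:sweep}
\textbf{Input:} $C$\qquad\textbf{Initialize:} $G_0\gets0\in\R^{d\times d}$
\begin{algorithmic}
\For{$t=1,\dots,k$}
\State $\tilde G_t\gets G_{t-1}+J_t$
\State Measure $b_t\gets\tilde G_t^TC\tilde G_t$
\State $G_t\gets\tilde G_t\,\zeta\big(b_t-\pi(b_t)I\big)$
\EndFor
\State Measure $b_{k+1}\gets CG_k$
\end{algorithmic}
\textbf{Return:} $\Pi(b_{k+1})$, the projector onto the leading $K$ left singular vectors of $b_{k+1}$
\end{algorithm}

Each measurement has the form $b_t=W_t(b_{<t})[C]$, where $b_{<t}=(b_1,\dots,b_{t-1})$. Here $W_t(b_{<t})$ is a linear map on $\Sym$ that is defined and smooth for all symmetric $b_1,\dots,b_{t-1}$. We write $b_t^*$ for the measurements of the true covariance.

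A loss sees one sample and cannot run the sweep, so we give it a variable $u\in\R^{m_1}$, with $m_1=\lfloor9d^2/k\rfloor+2dK$, that tracks all the measurements at once. For linear maps $\Theta_1,\dots,\Theta_{k+1}:\R^{m_1}\to\Sym$ chosen later, define recursively
\begin{equation}\label{eq:track}
b_t(u)=W_t(b_{<t}(u))[\Theta_tu],\qquad
H_t(u;y)=\big\|b_t(u)-W_t(b_{<t}(u))[yy^T]\big\|_F^2 .
\end{equation}

\textbf{\textit{The exact answer:}} For a rank-$K$ projector $\Pi$, let $\cT_\Pi=\{M\in\Sym:\Pi^\perp M\Pi^\perp=0\}$. This space and the manifold of projectors both have dimension at most $dK$. Lemma~\ref{lem:generic} below therefore provides a linear map $\Theta_0:\R^{2dK}\to\Sym$ such that
\[
x\mapsto M=\proj_{\cT_\Pi}\Theta_0x
\]
is onto $\cT_\Pi$ for every $\Pi$. Let $x^\circ$ be the projection of $x$ onto the kernel of this map. Write $M=A+B+B^T$, where $B=\Pi^\perp M\Pi$ and $A=\Pi M\Pi$. The inverse and the smallest eigenvalue of $A$ are always taken on $\ran\Pi$. With
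\[
S=BA^{-1}B^T,
\]
the matrix $M+S$ has rank $K$, and it is our estimate of $C_K$.

Let $D$ be a block-diagonal symmetric matrix, put $w=(x,D)$ and $\eta=\Pi^\perp y$, and define
\begin{equation}\label{eq:Phi}
\Phi(w;\Pi,y)=\|M+S-yy^T\|_F^2+\|x^\circ\|^2+16\Big\|D-k\bd(\eta\eta^T)-\tfrac1{16}\bd(S)\Big\|_F^2
\end{equation}
on the compact convex set
\[
\cW(\Pi)=\big\{w:\ \lambda_{\min}(A)\ge\max\{\tau/4,\|B\|,6\|D\|\},\ \ \|M\|_F\le2,\ \ \|x^\circ\|\le1\big\}.
\]
If $\Pi=XX^T$, the first term of~\eqref{eq:Phi} pulls $B$ toward the sample pseudo-gradient $h(X;yy^T)X^T$. Its only non-convex part is $-2\langle S,\eta\eta^T\rangle$. Expanding the last term adds the correction $2\langle S,k\bd(\eta\eta^T)-D\rangle$, a local quantity minus its tracker. By~\eqref{eq:pinch}, the local quantity cancels the negative curvature of the sample. What remains is the curvature due to $D$, which is small because of the eigengap. No bias arises, since minimizing the expectation of the last term over $D$ leaves a constant.

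\textbf{\textit{The complete loss:}} Let $\mathcal B$ be the compact set of matrices within Frobenius distance $\delta$ of $b^*_{k+1}$ for some $P\in\cP(\kappa,\tau)$, where $\delta$ comes from Lemma~\ref{lem:sweep}. For a radius $R_0$ and weights $\Lambda_t$ chosen later, let $r=(u,w)$ and
\begin{align*}
\cD&=\big\{(u,w):\ \|u\|\le R_0,\ b_{k+1}(u)\in\mathcal B,\ w\in\cW(\Pi(b_{k+1}(u)))\big\},\\
L_0(r;y)&=\|u\|^2+\sum_{t=1}^{k+1}\Lambda_tH_t(u;y)+\Phi\big(w;\Pi(b_{k+1}(u)),y\big).
\end{align*}
The set $\cD$ is compact, though not necessarily convex, and $L_0$ is smooth near it. The CAST-PCA loss is the upper envelope of the tangent planes of $L_0$:
\begin{equation}\label{eq:L}
L(r;y)=\max_{r'\in\cD}\ \big\{L_0(r';y)+\langle\nabla L_0(r';y),r-r'\rangle\big\}.
\end{equation}
It is finite and convex in $r$ on the whole space, and continuous in $y$. The link returns $M+S$, or its range, on $\cD$ and is arbitrary elsewhere.

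\section{Analysis}\label{sec:analysis}
We first collect auxiliary results, then prove that CAST-PCA is exact, and finally prove that its dimension is optimal.

\subsection{Auxiliary Results}
\begin{lemma}\label{lem:sweep}
For every $P\in\cP(\kappa,\tau)$, the matrices of Algorithm~\ref{alg:sweep} satisfy $\rank G_t\le K$. Moreover, there is $\delta>0$, independent of $P$, such that if $\|b-b^*_{k+1}\|_F\le\delta$, then $\Pi(\cdot)$ is well defined and smooth near $b$ and
\[
\|\Pi(b)^\perp C_K\|\le3\lambda_K/\kappa .
\]
\end{lemma}

\begin{lemma}\label{lem:generic}
Let $\cS_z$ be $j$-dimensional subspaces of a Euclidean space $\mathcal H$ that depend smoothly on a point $z$ of a compact manifold of dimension $a$. If $m\ge a+j$, there is a linear map $\Theta:\R^m\to\mathcal H$ such that every $\proj_{\cS_z}\Theta$ is onto $\cS_z$, with right inverses bounded uniformly in $z$.
\end{lemma}

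\begin{lemma}\label{lem:exact}
For all $\Pi$ and $y$, the Hessian of $\Phi(\cdot\,;\Pi,y)$ is positive definite on $\cW(\Pi)$. If $P\in\cP(\kappa,\tau)$ and $\|\Pi^\perp C_K\|\le3\lambda_K/\kappa$, then the minimizer of $\E_P\Phi(\cdot\,;\Pi,y)$ over $\cW(\Pi)$ satisfies all the constraints strictly and has $M+S=C_K$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:sweep}--\ref{app:exact}. For a smooth map $F$ and two points $r,r'$, denote the Taylor remainder by
\[
\rho[F]=F(r')-F(r)-F'(r)(r'-r),
\]
where $F'$ is the derivative. For $r,r'\in\cD$, put $\Delta=\|u'-u\|$, $\Delta_t=\|b_t(u')-b_t(u)\|_F$ and $\Delta_{<t}=\sum_{s<t}\Delta_s$. The next lemma, proved in Appendix~\ref{app:rem}, says that each term of $L_0$ can fail to be convex only through the measurements that precede it.

\begin{lemma}\label{lem:rem}
There is a constant $c$, independent of the weights $\Lambda_t$, such that for all $r,r'\in\cD$ and all $y$,
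\[
\rho[H_t]\ge\tfrac12\Delta_t^2-c\Delta\Delta_{<t},\qquad
\rho\big[\Phi(w;\Pi(b_{k+1}(u)),y)\big]\ge-c\Delta\Delta_{<k+2}.
\]
\end{lemma}

\subsection{Analysis of CAST-PCA}
\begin{theorem}\label{thm:upper}
For all $1\le K<d$, $\kappa>1$ and $\tau>0$, there is an unconstrained convex surrogate of dimension at most $30dK+1040d^2/\kappa$ that is correct on $\cP(\kappa,\tau)$. Its link recovers the matrix $C_K$ from every minimizer.
\end{theorem}
\begin{proof}
For $\kappa<40$, the claim follows from $d(d+1)/2\le40d^2/\kappa$. Let $\kappa\ge40$. The variables $u$, $x$ and $D$ have total dimension at most
\[
(9d^2/k+2dK)+2dK+4d^2/k .
\]
Since $1/k\le80/\kappa+2K/d$, this is within the stated bound.

\textit{Step 1: Choice of the maps $\Theta_t$.} Call $z=(Z_1,\dots,Z_k)$ a chain if each $Z_t$ is a $K$-dimensional subspace of $Z_{t-1}\oplus E_t$, where $Z_0=\{0\}$. The chains form a tower of Grassmann bundles, hence a compact manifold of dimension $K(d-K)$. Let $\cS_z\subseteq(\Sym)^{k+1}$ consist of the tuples whose $t$-th entry has range in $Z_{t-1}\oplus E_t$ for $t\le k$, and whose last entry lies in $\cT_\Pi$ for the projector $\Pi$ onto $Z_k$. Its dimension is constant and at most $k(3d/k)^2+dK$. Let $\Theta=(\Theta_1,\dots,\Theta_{k+1})$ be given by Lemma~\ref{lem:generic}.

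Fix $P\in\cP(\kappa,\tau)$. In the sweep we have $\rank G_t\le K$ and $\ran G_t\subseteq\ran\tilde G_t\subseteq\ran G_{t-1}+E_t$. So there is a chain $z$ with $\ran G_t\subseteq Z_t$ for all $t$. Choose $u^*$ with
\[
\proj_{\cS_z}\big(\Theta u^*-(C,\dots,C)\big)=0,\qquad\|u^*\|\le R_1,
\]
where $R_1$ does not depend on $P$. Then $W_t(b^*_{<t})[\Theta_tu^*-C]=0$ for every $t$, and induction gives $b_t(u^*)=b_t^*$.

Let $\Phi_{\max}$ bound $|\Phi|$ over all $\Pi$, $w\in\cW(\Pi)$ and $y$, and set $R_0^2=R_1^2+2\Phi_{\max}+1$. Below, $c\ge1$ is one constant that is large enough for Lemma~\ref{lem:rem} and for~\eqref{eq:lip}. It depends on neither $P$ nor the weights. Put $\Lambda_{>t}=1+\sum_{s>t}\Lambda_s$, and choose $\Lambda_{k+1},\dots,\Lambda_1$ in this order so that
\begin{equation}\label{eq:weights}
\Lambda_t\ge(k+1)c^2\Lambda_{>t}^2,\qquad\Lambda_t\ge2\big(c(k+1)R_0/\delta\big)^2 .
\end{equation}

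\textit{Step 2: $L=L_0$ on $\cD$.} By Lemma~\ref{lem:rem} and~\eqref{eq:weights}, any two points of $\cD$ satisfy
\[
\rho[L_0]\ge\Delta^2+\sum_{t=1}^{k+1}\Big(\frac{\Lambda_t}2\Delta_t^2-c\Lambda_{>t}\Delta\Delta_t\Big)
\ge\Delta^2-\sum_{t=1}^{k+1}\frac{c^2\Lambda_{>t}^2}{2\Lambda_t}\Delta^2\ge0 .
\]
Thus, for $r\in\cD$, the maximum in~\eqref{eq:L} is attained at $r'=r$.

\textit{Step 3: Minimizers over $\cD$.} Let $(u,w)$ minimize $\E_PL_0$ over $\cD$. Write $b_t=b_t(u)$ and $e_t=\|b_t-W_t(b_{<t})[C]\|_F$. Since $W_t$ is linear in the data,
\[
\E_PH_t(u;y)=e_t^2+v_t(b_{<t}),\qquad v_t(b_{<t})=\E_P\|W_t(b_{<t})[yy^T-C]\|_F^2 .
\]
The maps $W_t$ and $v_t$ are Lipschitz on bounded sets, uniformly in $P$. Induction on $t$ therefore gives
\begin{equation}\label{eq:lip}
\|b_t-b_t^*\|_F\le c\sum_{s\le t}e_s,\qquad|v_t(b_{<t})-v_t(b^*_{<t})|\le c\sum_{s<t}e_s .
\end{equation}
By Lemmas~\ref{lem:sweep} and~\ref{lem:exact}, $\cD$ contains a point $(u^*,w^*)$, and all the errors $e_t$ vanish there. Comparing the two risks and using~\eqref{eq:weights},
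\[
\|u\|^2+\sum_t\Lambda_te_t^2\le R_1^2+2\Phi_{\max}+c\sum_t\Lambda_{>t}e_t
\le R_1^2+2\Phi_{\max}+\frac12+\frac12\sum_t\Lambda_te_t^2 .
\]
Hence $\|u\|<R_0$ and $e_t^2<2R_0^2/\Lambda_t$. By~\eqref{eq:weights} and~\eqref{eq:lip}, $\|b_{k+1}-b^*_{k+1}\|_F<\delta$.

For this $u$, the point $w$ minimizes $\E_P\Phi$ over $\cW(\Pi(b_{k+1}))$. Lemmas~\ref{lem:sweep} and~\ref{lem:exact} show that $M+S=C_K$ and that the constraints on $w$ are strict. So every minimizer over $\cD$ is an interior point of $\cD$ and is decoded to $C_K$.

\textit{Step 4: Global minimizers.} By Step 2, these points are local minimizers of the convex function $\E_PL$, and hence global ones. The set of all global minimizers is convex, meets $\cD$, and misses the boundary of $\cD$ by Step 3. It is therefore contained in $\cD$.
\end{proof}

The set of minimizers is compact and the link is continuous near it. Consequently, the decoded matrices converge to $C_K$ along every sequence whose risk tends to the minimum.

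\subsection{Optimality of the Dimension}
The lower bound needs two more lemmas. The first states that eigenvalues almost never cross along the faces of a convex function.

\begin{lemma}\label{lem:cross}
Let $f:\R^N\to\R$ be convex and Lipschitz, let $C(\cdot):\R^N\to\Sym$ be linear and onto, and let $\cE$ be a compact set of points at which $f$ is differentiable. For $p\in\cE$, let $\Gamma(p)$ be the set of minimizers of $f-\langle\nabla f(p),\cdot\rangle$. Fix $a\in\R^N$, let $T_a(p)$ be the point of $\Gamma(p)$ nearest to $a$, and put $p_s=(1-s)p+sT_a(p)$. Then, for almost every $p\in\cE$,
\begin{enumerate}
\item $p_s\in\cE$ for some $s\in(0,1)$;
\item $C(p_s)$ has $d$ distinct eigenvalues for every $s\in[0,1)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cross}. To describe the hard distributions, let $n=d-K$ and
\[
Y_0=\big\{(\sqrt{2\kappa}\,\sigma,\omega):\ \sigma\in\{\pm1\}^K,\ \omega\in\{\pm1\}^n\big\}.
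\]
Let $Y$ consist of $Y_0$ and the $d$ standard basis vectors, and let $p^\circ$ be uniform on $Y_0$. The actual samples are these vectors divided by $\sqrt{2\kappa K+n}$. We suppress this common factor, which affects no eigenvector or eigenvalue ratio. The next lemma, proved in Appendix~\ref{app:dom}, bounds the number of moments needed to certify that no direction has large variance.

\begin{lemma}\label{lem:dom}
Let $n\ge96\kappa$. Let $p$ be a positive distribution on $Y$ within total variation distance $1/4$ of $p^\circ$, and let $\cS$ be a linear space of functions on $Y$ with mean zero under $p$. Suppose that for every $\xi\in\{\pm1\}^n$ there is $g_\xi\in\cS$ with
\[
1+g_\xi\ge0\ \text{ on }Y,\qquad1+g_\xi\ge\frac{(\xi^T\omega)^2}{3\kappa n}\ \text{ on }Y_0 .
\]
Then $\dim\cS\ge n^2/(2500\kappa)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $1\le K<d$ and $\kappa>1$. There is a nonempty open subset $\cU$ of the probability simplex on $Y$, contained in $\cP(\kappa,1/d)$, with the following property. If a convex surrogate of dimension $m$ is correct on a subset of $\cU$ of positive Lebesgue measure, then
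\[
m\ge\max\Big\{K(d-K),\ \frac{(d-K)^2}{2500\,\kappa}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $N=2^d+d$ and $C(q)=\sum_{y\in Y}q_yyy^T$ for $q\in\R^N$. This map is onto $\Sym$. Indeed, the basis vectors give the diagonal matrices, and the weights $q_y=\mathrm{sign}(y_iy_j)$ on $Y_0$ isolate the entries $(i,j)$ and $(j,i)$ for $i\ne j$.

\textit{Step 1: Choice of $\cU$.} We have $C(p^\circ)=\mathrm{diag}(2\kappa I_K,I_n)$. For $p$ near $p^\circ$, let $X_p$ be an orthonormal basis of the principal subspace and let $\Pi_p=X_pX_p^T$. For $\xi\in\{\pm1\}^n$, put $\bar\xi=(0,\xi)/\sqrt n\in\R^d$. Let $\cU$ consist of the positive distributions in a neighborhood of $p^\circ$ so small that:
\begin{itemize}
\item[(a)] $p\in\cP(\kappa,1/d)$, and $p$ is within total variation distance $1/4$ of $p^\circ$;
\item[(b)] the linear map $q\mapsto h(X_p;C(q))$ has rank $Kn$;
\item[(c)] some unit vector $x\in\ran X_p$ satisfies $(x^Ty)^2-(\bar\xi^T\Pi_p^\perp y)^2\le3\kappa-(\bar\xi^Ty)^2$ for all $\xi$ and all $y\in Y$.
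\end{itemize}
At $p^\circ$ the spectral ratio is $2\kappa$ and, after scaling, $\lambda_K=2\kappa/(2\kappa K+n)>1/d$. This gives (a). Property (b) holds because $C(\cdot)$ is onto. At $p^\circ$, property (c) holds with slack at least $\kappa$ when $x$ is the first basis vector, so it persists nearby.

\textit{Step 2: A convex function attached to the surrogate.} Write $\ell(r)=(L(r;y))_{y\in Y}$, so that the risk under weights $q$ is $\langle\ell(r),q\rangle$. Correctness is unchanged when $q$ is multiplied by a positive number. The surrogate is therefore correct on a set of positive measure in the cone over $\cU$. For each integer $R$, the weights that admit a minimizer of norm at most $R$ form a closed set. Fix $R$ such that the correct weights in this set have positive measure, and define
\[
f(q)=\max\{-\langle\ell(r),q\rangle:\ r\in\cR,\ \|r\|\le R\}.
\]
This function is convex and Lipschitz, so it is differentiable almost everywhere. Choose a compact set $\cE$ of positive measure in the cone over $\cU$ on which the surrogate is correct, a minimizer of norm at most $R$ exists, and $f$ is differentiable. Fix $p\in\cE$ at which the conclusions of Lemma~\ref{lem:cross} hold for all rational $a$ simultaneously.

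Let $r$ be a minimizer for $p$ with $\|r\|\le R$. Then $\nabla f(p)=-\ell(r)$, and so
\[
\Gamma(p)=\{q:\ f(q)=-\langle\ell(r),q\rangle\}.
\]
This convex set contains every $q$ for which $r$ is a minimizer. Conversely, $r$ is a minimizer for every $q\in\Gamma(p)\cap\cE$.

\textit{Step 3: The subspace stays leading on all of $\Gamma(p)$.} Let $X=X_p$, and let $X_\perp$ be an orthonormal basis of the orthogonal complement. We claim that
\begin{equation}\label{eq:order}
h(X;C(q))=0,\qquad\lambda_{\min}(X^TC(q)X)\ge\lambda_{\max}(X_\perp^TC(q)X_\perp)\qquad\text{for all }q\in\Gamma(p).
\end{equation}
Fix a rational $a$. By the first part of Lemma~\ref{lem:cross}, some $p_s$ with $s>0$ lies in $\Gamma(p)\cap\cE$. The surrogate is correct at $p$ and at $p_s$, and $r$ is a minimizer for both. Hence both have principal subspace $\psi(r)=\ran X$, and the pseudo-gradient $h(X;C(\cdot))$ vanishes at both. It is linear in the data, so it vanishes on the whole segment from $p$ to $T_a(p)$. This segment may extend far beyond the region where the surrogate is known to be correct.

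Along the segment, the spectrum of $C(q)$ is thus the union of the spectra of $X^TC(q)X$ and $X_\perp^TC(q)X_\perp$. The difference between the two sides of the inequality in~\eqref{eq:order} is continuous and is positive at $p$. By the second part of Lemma~\ref{lem:cross}, it does not vanish before the endpoint. So~\eqref{eq:order} holds at $T_a(p)$. These points are dense in $\Gamma(p)$ as $a$ ranges over the rational vectors, and~\eqref{eq:order} is a closed condition. This proves the claim.

\textit{Step 4: Counting dimensions.} Rescale $p$ to have total mass one. As in~\cite{ra,ffw}, we extract a flat from the optimality condition. There are subgradients $\gamma_y\in\partial L(r;y)$ and a vector $\nu$ in the normal cone of $\cR$ at $r$ with $\sum_yp_y\gamma_y+\nu=0$. Let $V\in\R^{m\times N}$ have columns $\gamma_y+\nu$. Then $Vp=0$, and $r$ is a minimizer for every $q\ge0$ with $Vq=0$. All such $q$ lie in $\Gamma(p)$ and satisfy~\eqref{eq:order}.

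Since $p$ is positive, these $q$ span $\ker V$. Hence $h(X;C(\cdot))$ vanishes on $\ker V$, and (b) gives $m\ge Kn$. If $n<96\kappa$, this already exceeds $n^2/(2500\kappa)$.

Suppose $n\ge96\kappa$. For $q\ge0$ with $Vq=0$, the inequality in~\eqref{eq:order} and property (c) give
\[
0\le x^TC(q)x-\bar\xi^T\Pi_p^\perp C(q)\Pi_p^\perp\bar\xi\le\sum_yq_y\big(3\kappa-(\bar\xi^Ty)^2\big).
\]
By Farkas' lemma, the row space of $V$ contains a function $g_\xi$ with $3\kappa-(\bar\xi^Ty)^2+3\kappa g_\xi(y)\ge0$ for all $y\in Y$. Every function in this row space has mean zero under $p$. Lemma~\ref{lem:dom} now gives $m\ge\rank V\ge n^2/(2500\kappa)$.
\end{proof}

\begin{corollary}
For all $K\le d/2$, $\kappa>1$ and $0<\tau\le1/d$,
\[
\max\Big\{\frac{dK}2,\ \frac{d^2}{10^4\kappa}\Big\}\le m^*(d,K,\kappa,\tau)\le30dK+\frac{1040d^2}{\kappa}.
\]
\end{corollary}

Theorem~\ref{thm:lower} needs correctness only on a set of positive measure, and this has two consequences. First, a warm start does not help. The bound holds on every open subset of $\cU$, although the answer is known in advance to any desired accuracy on a small enough one. Second, randomization does not help. Suppose a random surrogate of dimension $m$ is correct at each $P\in\cU$ with positive probability, and that this event is jointly measurable in $P$ and the random seed. By Fubini's theorem, some realization is correct on a set of positive measure, so the same bound applies.

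Note also that the lower bound asks only for the subspace, whereas CAST-PCA returns $C_K$. Obtaining the uncorrelated components themselves therefore costs at most a constant factor more.

\section{Conclusion}\label{sec:conc}
We have shown that an exact convex formulation of PCA under a spectral ratio $\kappa$ needs $\Theta(dK+d^2/\kappa)$ variables. The first term certifies that a subspace is invariant and the second that it is the leading one. Both bounds rest on the linearity of Krasulina's pseudo-gradient and of the tracked quantities in the data. It remains open whether the optimal dimension can be attained with moderate conditioning, and how the answer changes when a fixed error is tolerated.

\appendices
\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}
Write $\zeta_t=\zeta(b_t^*-\pi(b_t^*)I)$. We show by induction that $\|G_t\|\le1$ and that $G_t$ vanishes outside the rows and columns of the first $t$ blocks. Given this for $t-1$, we have $\|\tilde G_t\|\le1$ and
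\begin{equation}\label{eq:add}
\tilde G_t\tilde G_t^T=G_{t-1}G_{t-1}^T+J_t .
\end{equation}
So $b_t^*$ is positive semidefinite, is supported on the first $t$ blocks, has norm at most one, and satisfies $\lambda_{K+1}(b_t^*)\le\lambda_{K+1}$. Since $\pi(b_t^*)\ge\lambda_{K+1}(b_t^*)\ge0$, the matrix $\zeta_t$ has rank at most $K$ and vanishes on $\ker b_t^*$. This completes the induction and proves $\rank G_t\le K$.

The matrix $I-\zeta_t^2$ vanishes on the eigenvectors of $b_t^*$ with eigenvalue at least $\lambda_{K+1}+2\epsilon_0$. Hence
\[
\big\|C^{1/2}(\tilde G_t\tilde G_t^T-G_tG_t^T)C^{1/2}\big\|
=\big\|(I-\zeta_t^2)^{1/2}b_t^*(I-\zeta_t^2)^{1/2}\big\|\le\lambda_{K+1}+2\epsilon_0\le3\lambda_K/\kappa .
\]
Summing over $t$ and using~\eqref{eq:add} gives
\[
C^{1/2}(I-G_kG_k^T)C^{1/2}\preceq(3k\lambda_K/\kappa)I\preceq\tfrac34\lambda_KI .
\]
Multiplying by $\Sigma^{-1/2}Q^T$ on the left and its transpose on the right yields $Q^TG_kG_k^TQ\succeq I/4$. Thus $Q^TG_k$ has a right inverse of norm at most $2$. It also follows that $b_{k+1}^*=CG_k$ has rank exactly $K$, with $K$-th singular value at least $\lambda_K/2\ge\tau/2$.

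For $\Pi=\Pi(b^*_{k+1})$ we have $\Pi^\perp CG_k=0$, that is,
\[
\Pi^\perp Q\Sigma\,(Q^TG_k)=-\Pi^\perp(C-C_K)G_k .
\]
Therefore $\|\Pi^\perp C_K\|\le2\lambda_{K+1}\le2\lambda_K/\kappa$. The rank-$K$ matrices of norm at most one whose $K$-th singular value is at least $\tau/2$ form a compact set, near which $\Pi(\cdot)$ is smooth. Choose $\delta$ so that perturbations of size $\delta$ stay in the region of smoothness and change $\Pi$ by at most $\tau/\kappa$ in norm. Since $\|C_K\|\le1$ and $\tau\le\lambda_K$, the claim follows. \qed

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}
Surjectivity fails exactly when $\Theta^Te=0$ for some $z$ and some unit vector $e\in\cS_z$. Such triples $(z,e,\Theta)$ form a manifold of dimension
\[
a+(j-1)+m(\dim\mathcal H-1)<m\dim\mathcal H .
\]
Its projection to the space of maps $\Theta$ therefore has measure zero. For any $\Theta$ outside this projection, $\|\Theta^Te\|$ has a positive minimum over the compact set of pairs $(z,e)$. This bounds the right inverses. \qed

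\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
We have $yy^T=\proj_{\cT_\Pi}(yy^T)+\eta\eta^T$, and both $S$ and $\eta\eta^T$ are orthogonal to $\cT_\Pi$. Up to a term independent of $w$,
\begin{align*}
\Phi={}&\|M-\proj_{\cT_\Pi}(yy^T)\|_F^2+\|x^\circ\|^2+16\|D-k\bd(\eta\eta^T)\|_F^2-2\langle D,S\rangle\\
&+\Big[\|S\|_F^2+\tfrac1{16}\|\bd(S)\|_F^2+2\langle S,k\bd(\eta\eta^T)-\eta\eta^T\rangle\Big].
\end{align*}
Let dots denote derivatives along a line in $w$, and put $F=BA^{-1}$. On $\cW(\Pi)$ we have $\|F\|\le1$, $S\succeq0$, and
\[
\dot S=\dot BF^T+F\dot B^T-F\dot AF^T,\qquad
\ddot S=2(\dot B-F\dot A)A^{-1}(\dot B-F\dot A)^T\succeq0 .
\]
Together with~\eqref{eq:pinch}, this shows that each term in the bracket has a nonnegative second derivative. Since $\|\dot M\|_F^2=\|\dot A\|_F^2+2\|\dot B\|_F^2$, we also have
\[
\|\dot S\|_F\le\sqrt3\,\|\dot M\|_F,\qquad\mathrm{tr}\,\ddot S\le3\|\dot M\|_F^2/\lambda_{\min}(A).
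\]
It follows that $2\langle D,\ddot S\rangle\le\|\dot M\|_F^2$ and $4\langle\dot D,\dot S\rangle\le\frac12\|\dot M\|_F^2+24\|\dot D\|_F^2$. Therefore
\[
\ddot\Phi\ge2\|\dot M\|_F^2+2\|\dot x^\circ\|^2+32\|\dot D\|_F^2-4\langle\dot D,\dot S\rangle-2\langle D,\ddot S\rangle
\ge\tfrac12\|\dot M\|_F^2+2\|\dot x^\circ\|^2+8\|\dot D\|_F^2 ,
\]
which is positive for $\dot w\ne0$.

Up to a constant, the expected loss equals
\[
\|M+S-C\|_F^2+\|x^\circ\|^2+16\big\|D-k\bd(\Pi^\perp C\Pi^\perp)-\tfrac1{16}\bd(S)\big\|_F^2 .
\]
Consider the point with $M=\proj_{\cT_\Pi}C_K$ and $x^\circ=0$, and with $D$ chosen to make the last term zero. The hypothesis gives $\|\Pi^\perp Q\|\le3/\kappa$, so $\lambda_{\min}(A)\ge(1-9/\kappa^2)\lambda_K\ge\lambda_K/2$. Since $C_K$ has rank $K$, its Schur complement with respect to $A$ vanishes, which means $M+S=C_K$. Furthermore,
\[
\|B\|\le\frac{3\lambda_K}\kappa,\qquad
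\|S\|=\|\Pi^\perp C_K\Pi^\perp\|\le\frac{9\lambda_K}{\kappa^2}\le\frac{\lambda_K}\kappa,\qquad
\|\Pi^\perp C\Pi^\perp\|\le\frac{2\lambda_K}\kappa .
\]
Thus $6\|D\|\le18k\lambda_K/\kappa<\lambda_K/2$. Also $\|M\|_F\le\|C_K\|_F\le1$, so all the constraints hold strictly. By the Eckart--Young theorem, this point minimizes each of the three terms of the expected loss. It is the only minimizer by strict convexity. \qed

\section{Proof of Lemma~\ref{lem:rem}}\label{app:rem}
Here $c$ may increase from line to line. The maps in~\eqref{eq:track} are smooth and $u,u'$ lie in a fixed ball, so $\Delta_t\le c\Delta$. We use the chain rule for remainders,
\[
\rho[F\circ G]=\rho[F]+F'(G(r))\,\rho[G],
\]
where $\rho[F]$ is evaluated at the points $G(r)$ and $G(r')$.

Let $\hat W_t(u)=W_t(b_{<t}(u))$. We claim that $\rho[\hat W_t]$ and $\rho[b_t]$ have norm at most $c\Delta\Delta_{<t}$. Both vanish for $t=1$. If the claim holds for earlier indices, the chain rule gives $\|\rho[\hat W_t]\|\le c\Delta_{<t}^2+c\Delta\Delta_{<t}\le c\Delta\Delta_{<t}$. The bound for $b_t$ then follows from
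\[
\rho[b_t]=\rho[\hat W_t][\Theta_tu]+\big(\hat W_t(u')-\hat W_t(u)\big)[\Theta_t(u'-u)] .
\]
Put $a_t(u)=b_t(u)-\hat W_t(u)[yy^T]$, so that $H_t=\|a_t\|_F^2$. Then
\[
\rho[H_t]=\|a_t(u')-a_t(u)\|_F^2+2\langle a_t(u),\rho[a_t]\rangle\ge\tfrac12\Delta_t^2-c\Delta_{<t}^2-c\Delta\Delta_{<t},
\]
which proves the first inequality.

For the second, regard $\Phi$ as a function of $(w,b)$. It is smooth near the compact set $\{(w,b):b\in\mathcal B,\ w\in\cW(\Pi(b))\}$. We claim that $\rho[\Phi]\ge-c\|b'-b\|_F^2$ for all pairs of points in this set and all $y$.

If not, there are pairs and samples with $\rho[\Phi]<-j\|b_j'-b_j\|_F^2$ for $j=1,2,\dots$. The remainders are bounded, so $b'_j-b_j\to0$. Along a subsequence, the samples converge and the pairs converge to $(w,b)$ and $(w',b)$, with a nonpositive limiting remainder. Strict convexity on $\cW(\Pi(b))$, from Lemma~\ref{lem:exact}, forces $w=w'$. On a small ball around $(w,b)$, the Hessian of $\Phi$ is bounded and its $w$-block is uniformly positive definite. Completing the square shows that its quadratic form is at least $-c\|\dot b\|_F^2$ there. Taylor's theorem now contradicts the choice of the pairs for large $j$.

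The claim and the chain rule bound the remainder of the composite function from below by $-c\Delta_{k+1}^2-c\Delta\Delta_{<k+1}\ge-c\Delta\Delta_{<k+2}$. \qed

\section{Proof of Lemma~\ref{lem:cross}}\label{app:cross}
We first prove that for every $s\in[0,1)$ and every open set $O\subseteq\R^N$,
\begin{equation}\label{eq:vol}
|\{p\in\cE:\ p_s\in O\}|\le(1-s)^{-N}|O| .
\end{equation}
Let $f_j$ be smooth convex mollifications that converge uniformly to $f$. For $\epsilon>0$, let $T(p)$ minimize $f_j(q)-\langle\nabla f_j(p),q\rangle+\frac\epsilon2\|q-a\|^2$ over $q$. Then
\[
\nabla f_j(T(p))+\epsilon(T(p)-a)=\nabla f_j(p).
\]
So $T$ is smooth, with Jacobian $(\nabla^2f_j(T(p))+\epsilon I)^{-1}\nabla^2f_j(p)$. This product of a positive definite and a positive semidefinite matrix has nonnegative real eigenvalues. Hence $\Psi=(1-s)\,\mathrm{id}+sT$ has Jacobian determinant at least $(1-s)^N$.

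The map $\Psi$ is also injective. Suppose $\Psi(p)=\Psi(p')$ and put $g=\nabla f_j(p)-\nabla f_j(p')$. Monotonicity of $\nabla f_j$ gives
\[
0\le(1-s)\langle g,p-p'\rangle=-s\langle g,T(p)-T(p')\rangle\le-s\epsilon\|T(p)-T(p')\|^2 .
\]
Thus $s(T(p)-T(p'))=0$, and so $p=p'$. A change of variables now gives $|\Psi^{-1}(O)|\le(1-s)^{-N}|O|$.

For $p\in\cE$ we have $\nabla f_j(p)\to\nabla f(p)$, since gradients of convergent convex functions converge wherever the limit is differentiable~\cite[Thm.~24.5]{rockafellar}. By strong convexity, $T(p)$ converges as $j\to\infty$ to the minimizer of $f(q)-\langle\nabla f(p),q\rangle+\frac\epsilon2\|q-a\|^2$. That minimizer is no farther from $a$ than $T_a(p)$ is, and its limit points as $\epsilon\to0$ lie in $\Gamma(p)$. It therefore converges to $T_a(p)$. The indicator of $O$ is lower semicontinuous, so two applications of Fatou's lemma prove~\eqref{eq:vol}.

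\textit{Part 1.} Let $\cE'$ be the set of $p\in\cE$ with $p_{1/i}\notin\cE$ for all integers $i\ge2$, and let $O\supseteq\cE$ be open. For $p\in\cE'$, the point $p_{1/i}$ lies in the open set $O\setminus\cE$ for all large $i$. Fatou's lemma and~\eqref{eq:vol} give $|\cE'|\le|O\setminus\cE|$, which can be made arbitrarily small.

\textit{Part 2.} Since $p\in\Gamma(p)$, we have $\|T_a(p)-a\|\le\|p-a\|$. All the segments therefore lie in one open ball, and the eigenvalues of $C(p_s)$ are $c$-Lipschitz in $s$ for a constant $c>0$ independent of $p$. Let $O_\epsilon$ be the set of $q$ in this ball for which $C(q)$ has two eigenvalues at distance less than $3c\epsilon$.

Under Lebesgue measure on $\Sym$, the eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$; see~\cite[Sec.~4.1]{agz}. Since $C(\cdot)$ is linear and onto, it follows that $|O_\epsilon|=O(\epsilon^2)$.

Fix $\beta\in(0,1/2)$, and let $\cE_\beta$ be the set of $p$ for which $C(p_s)$ has a repeated eigenvalue at some $s\le1-2\beta$. For such $p$ and $\epsilon\le\beta$, we have $p_{s'}\in O_\epsilon$ for all $s'\in[s,s+\epsilon]$. Fubini's theorem and~\eqref{eq:vol} bound the outer measure of $\cE_\beta$ by
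\[
\frac1\epsilon\int_0^{1-\beta}|\{p\in\cE:\ p_{s'}\in O_\epsilon\}|\,ds'\le\frac{\beta^{-N}|O_\epsilon|}{\epsilon}=O(\epsilon).
\]
So $\cE_\beta$ is a null set. Letting $\beta\to0$ along a sequence completes the proof. \qed

\section{Proof of Lemma~\ref{lem:dom}}\label{app:dom}
We use the following concentration inequality~\cite[Prop.~2.1.1]{talagrand}. If $\Omega\subseteq\{\pm1\}^n$ has density $\mu$, then a uniform point is at Hamming distance at least $t$ from $\Omega$ with probability at most $\mu^{-1}e^{-t^2/n}$.

Let $m=\dim\cS$ and $\mathcal K=\{g\in\cS:g\ge-1\}$. This convex set is a neighborhood of $0$ in $\cS$. It is bounded because $p$ is positive and the functions have mean zero. Put $j=\lfloor n/(96\kappa)\rfloor\ge1$. Draw $\xi_1,\dots,\xi_j$ uniformly from $\{\pm1\}^n$ and $g$ uniformly from $2\mathcal K$, all independently. Let $\bar g=j^{-1}\sum_ig_{\xi_i}\in\mathcal K$. We evaluate the probability of the event $g\in\bar g+\mathcal K$ in two ways.

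Given the $\xi_i$, we have $\bar g+\mathcal K\subseteq2\mathcal K$, so the probability is exactly $2^{-m}$.

Now condition on $g$. The function $2+g$ is nonnegative with mean $2$ under $p$. It is therefore at most $8$ with $p$-probability at least $3/4$, and with $p^\circ$-probability at least $1/2$. Let $\Omega$ be the set of $\omega$ for which $2+g(\sqrt{2\kappa}\,\sigma,\omega)\le8$ for some $\sigma$. Its density is at least $1/2$. On the event in question, for every $i$ we have
\[
2+g\ge1+\bar g\ge\frac{(\xi_i^T\omega)^2}{3\kappa nj}\qquad\text{on }Y_0 .
\]
Hence $(\xi_i^T\omega)^2\le24\kappa nj\le n^2/4$ for all $\omega\in\Omega$. Each $\xi_i$ is thus at Hamming distance at least $n/4$ from $\Omega$. The set $\Omega$ depends only on $g$, so this has probability at most $(2e^{-n/16})^j$.

Comparing the two expressions and using $n\ge96$ and $j\ge n/(192\kappa)$,
\[
m\ge j\Big(\frac n{16\ln2}-1\Big)\ge\frac n{192\kappa}\cdot\frac n{13}\ge\frac{n^2}{2500\kappa}.
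\]
This proves the lemma. \qed

\end{document}
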